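# Genetic Relatedness of Binary Traits from Rare Variants: The Cost of the Log-Odds Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Guo, Cai and Li measure the genetic relatedness of two binary traits by the covariance of their log-odds, and estimate it from common variants. We determine how rare the variants may be. Consider $n$ subjects and between $n/r$ and $n$ independent rare variants, each with at least $r$ expected carriers and an odds ratio between $e^{-B}$ and $e^B$. The genetic variance, covariance and correlation can be estimated at the rate $n^{-1/2}$ if $r\ge Ce^B\log n$. If $r\le ce^B\log n$, the minimax error is at least $n^{-2/5}$. The constants $c$ and $C$ do not depend on $B$. More generally, for $r\ge C\log n$ the minimax error is $\exp[-\Theta(\min\{\log n,\sqrt{e^{-B}r\log n}\})]$. The lower bounds hold with known allele frequencies, in which case the covariance on the observed 0–1 scale has no threshold at all. Our estimator uses only case and control allele counts from two halves of each sample. Above the threshold it attains the optimal rate $n^{-1/2}+\sqrt p/n$ for $p=o(n^2)$ variants, without sparsity.

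*KEY WORDS:* Functional estimation; Genetic correlation; Logistic regression; Moment matching; Rare variants.

## 1 Introduction

Most variants found by a sequencing study are carried by few participants, and some of them change disease risk several-fold. It is therefore of interest to measure how much they contribute to a disease and whether two diseases share them (Weiner et al., 2023).

For binary traits, one must first choose a scale for the effects. Weissbrod et al. (2018) use random effects on the liability scale. Ma et al. (2022) proposed a fixed-effects measure, the covariance between the log-odds of two logistic regressions. For $k$-sparse effects they estimate it with error $n^{-1/2}+k\log p/n$, up to a factor $\sqrt{\log n}$. Their design is sub-Gaussian and well conditioned, which keeps allele frequencies away from zero. Their data analysis discards all variants with frequency below 0.05.

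Without sparsity, Chen et al. (2024) obtain root-$n$ estimates of the genetic variance when $p\asymp n$, for Gaussian designs and for sub-Gaussian designs with evenly spread effects. Kong and Valiant (2018) and Chen and Mazumdar (2026) treat Gaussian logistic models. Rare variants lie outside all these results.

The closest work we know on rare variants is by Mukherjee et al. (2015), who study global testing. They show that very sparse alternatives are undetectable with $o(\log p)$ carriers per variant. For dense alternatives, two carriers already give the Gaussian detection rate.

This paper asks two questions. How many carriers of each variant are needed to estimate the log-odds covariance at the parametric rate? How does this number depend on the size of the effects?

Let $X\in\{0,1\}^p$ have independent coordinates with $P(X_j=1)=f_j$ and covariance matrix $\Sigma$. With $h(u)=e^u/(1+e^u)$, the traits $y$ and $w$ follow
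$$P(y=1\mid X)=h(\eta_1),\qquad \eta_1=\alpha+\sum_j\beta_j(X_j-f_j),$$
$$P(w=1\mid X)=h(\eta_2),\qquad \eta_2=\zeta+\sum_j\gamma_j(X_j-f_j).$$
The targets are the entries $G_{11}=\beta^\top\Sigma\beta$, $G_{12}=\beta^\top\Sigma\gamma$ and $G_{22}=\gamma^\top\Sigma\gamma$ of the covariance matrix $G$ of $(\eta_1,\eta_2)$, and the genetic correlation $R=G_{12}/\sqrt{G_{11}G_{22}}$.

We show that the required number of carriers is, up to constants, **the largest odds ratio times $\log n$**. We also find the order of the minimax exponent below this threshold, down to order $\log n$ carriers.

There are two difficulties. First, the log-odds is not a polynomial in the disease probability, so a few carriers give no unbiased estimate of it. Second, a person may carry several causal variants. The marginal odds ratio of variant $j$ is then a distortion of $e^{\beta_j}$, and the distortion depends on all the other effects, none of which is known accurately.

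For the first difficulty we adapt known tools:

- Unbiased estimation of Taylor polynomials around an independent pilot is studied by Chang and Kuchibhotla (2026), who also review earlier versions.
- Fitting a measure to estimated moments follows Tian et al. (2017) and Han et al. (2018). See Lee and Kennedy (2026) for recent results on binomial mixtures.
- Moment-matching priors come from Lepski et al. (1999) and Cai and Low (2011). The square root in our exponent has the same origin as in the support-size problem of Wu and Yang (2019).

Our main technical contribution concerns the second difficulty. We prove that $G$ is a stable function of low-degree moments of the marginal $2\times2$ tables, and recover it by a convex program in a Poisson model. We also construct priors that remain indistinguishable when variants share carriers.

Throughout, $V(x)=x(1-x)$ and $\ell_n=\log(np)$. The numbers $B\ge1$ and $L\ge4$ introduced below are fixed. Constants written $c,C,c_0,C_0,\dots$ depend at most on $L$, and **not on $B$**. Constants implicit in $\lesssim$, $\asymp$, $O(\cdot)$ and "large $n$" may depend on both.

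## 2 Estimation of Genetic Relatedness

### 2.1 Data and Parameter Space

We observe two independent samples of size $n$, one from the law of $(y,X)$ and one from that of $(w,X)$. The frequencies $f_j$ are unknown. The parameter space is defined by three conditions.

**(A1)** $r/n\le f_j\le1/2$ for all $j$.

**(A2)** Each of $\beta,\gamma$ has at most $k$ nonzero entries, all in $[-B,B]$, and $Ee^{|\eta_l|}\le L$ for $l=1,2$.

**(A3)** $f_j\max(\beta_j^2,\gamma_j^2)\le B^2n^{-1/2}$ for all $j$.

The case $k=p$ is allowed. The moment bound in (A2) says that $1/h'(\eta_l)=2+2\cosh\eta_l$, the population version of the debiasing weight of Ma et al. (2022), has bounded mean. It holds for some $L$ whenever the intercepts, effects and genetic variances are bounded. Condition (A3) is automatic for rare variants, meaning $f_j\le n^{-1/2}$. It also admits common variants with small effects.

### 2.2 The Table Measure and the Proposed Estimators

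Let $K_l$ be the prevalence of trait $l$. Let $\mu_{lj}^+$ and $\mu_{lj}^-$ be the carrier frequencies of variant $j$ among its cases and its controls, and collect these four numbers in $\mu_j$. For $z=(z_1^+,z_1^-,z_2^+,z_2^-)$ put
$$F_l=K_lz_l^++(1-K_l)z_l^-,\qquad \pi_l^1=\frac{K_lz_l^+}{F_l},\qquad \pi_l^0=\frac{K_l(1-z_l^+)}{1-F_l}. \tag{2.1}$$
At $z=\mu_j$ these equal $f_j$ and the penetrances, or disease probabilities, of carriers and non-carriers. With $\pi^x=(\pi_1^x,\pi_2^x)$, define the *table measure* on $[0,1]^2$ by
$$\lambda=\sum_j\Big[F_1(\mu_j)\,\delta_{\pi^1(\mu_j)}+\{1-F_1(\mu_j)\}\,\delta_{\pi^0(\mu_j)}\Big].$$
Let $\bar\lambda$ be the same measure with the sample prevalences $\hat K=(\hat K_1,\hat K_2)$ in place of $K$ in (2.1).

Set
$$\epsilon_n=\frac1{\sqrt n}+\frac{\min\{k\ell_n,\sqrt p\}}n,\qquad r_*=C_0e^B\ell_n,\qquad \vartheta=\min\{1,\sqrt{r/r_*}\},$$
and assume $\epsilon_n\le1$. The tuning quantities are
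$$\kappa=\frac{e^{-B}}{16L},\qquad A=\frac{8L^2}\kappa,\qquad \tau_0=c_1e^{-B/2},\qquad d=\Big\lceil\frac{2\vartheta\log(1/\epsilon_n)}{\tau_0}\Big\rceil,$$
where $c_1$ is small and $C_0$ is large. Let $T_s$ be the Chebyshev polynomials rescaled to $I=[\kappa,1-\kappa]$. The test functions are
$$\phi(x)=q(x-\hat K)\,T_s(x_1)T_t(x_2),\qquad q(u)\in\{u_1^2,u_1u_2,u_2^2\},\quad |\phi|:=s+t\le d.$$
For each of them, $\int\phi\,d\bar\lambda=\sum_j\Phi(\mu_j)$. Here $\Phi=F_1\phi(\pi^1)+(1-F_1)\phi(\pi^0)$ is a known rational function, computed with $\hat K$.

**Step 1: moments.** Split each of the four case and control groups in half. The first halves give empirical frequencies $\tilde\mu_j$. The second halves, of sizes $N_1,\dots,N_4$, give carrier counts $S_{j1},\dots,S_{j4}$.

Let $P_j$ be the Taylor polynomial of $\Phi$ at $\tilde\mu_j$ of degree $\lceil2\ell_n\rceil$. Obtain $U_j$ from $P_j$ by replacing each monomial $\prod_iz_i^{m_i}$ with $\prod_i\binom{S_{ji}}{m_i}/\binom{N_i}{m_i}$. Put $\hat m(\phi)=\sum_jU_j$, or zero if this is undefined.

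If $k\ell_n<\sqrt p$, sum only over those $j$ with $D(\tilde\mu_j)^2>C_2\|\tilde\mu_j\|_1\ell_n/n$, where $D(z)=\sum_l|z_l^+-z_l^-|$ and $C_2$ is large.

**Step 2: a linear program.** Let $\hat\lambda$ minimize
$$\Delta(\nu)=\sum_\phi e^{-\tau_0|\phi|}\Big|\int\phi\,d\nu-\hat m(\phi)\Big|$$
over measures $\nu$ on $I^2$ with mass at most $p$ and $\int|x-\hat K|^2d\nu\le1$. By Carathéodory's theorem we may take $\hat\lambda$ finitely supported.

**Step 3: a convex program.** Let $N_x$ be independent Poisson variables with means $\hat\lambda\{x\}$, and put $N(g)=\sum_xg(x)(N_x-\hat\lambda\{x\})$. For $l=1,2$, let $(\hat a_l,\hat g_l)$ minimize
$$\mathcal L_l(a,g)=E_N\log(1+e^{a+N(g)})-a\hat K_l-\int(x_l-\hat K_l)\,g(x)\,d\hat\lambda(x)$$
subject to $|a|\le A$ and $|g(x)|\le A|x_l-\hat K_l|$. This is the logistic loss of a synthetic population in which a person carries $N_x$ alleles of penetrance $x_l$.

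The estimators are
$$\hat G_{ll'}=\int\hat g_l\,\hat g_{l'}\,d\hat\lambda,\qquad \hat R=\hat G_{12}\big/\sqrt{\hat G_{11}\hat G_{22}},$$
with $0/0=0$. The matrix $\hat G$ is positive semidefinite, so $|\hat R|\le1$.

## 3 Theoretical Properties

### 3.1 Rates of Convergence and Optimality

For $\xi\in\{G_{11},G_{12},R\}$, let $\mathcal M(\xi)=\inf_{\hat\xi}\sup E|\hat\xi-\xi|$, with the supremum taken over (A1)–(A3). Statements about $R$ always assume in addition that $G_{11},G_{22}\ge1/4$.

**Theorem 1 (Rates of Convergence).** *Suppose $r\ge C_0\ell_n$. For large $n$, uniformly over (A1)–(A3), the estimators of Section 2.2 satisfy*
$$E|\hat\xi-\xi|\lesssim\epsilon_n^{\vartheta},\qquad \xi\in\{G_{11},G_{12},G_{22},R\}.$$
*In particular, the error is $O(\epsilon_n)$ if $r\ge C_0e^B\log(np)$.*

The proof conditions on the outcomes. It therefore also covers case–control samples with order $n$ subjects in each group and known prevalences, on setting $\hat K=K$.

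The next two theorems use only $f_j\equiv r/n$, so they hold even when the frequencies are known.

**Theorem 2 (Minimax Lower Bound).** *Suppose $1\le r\le\sqrt n$ and $n/r\le k\le p$. For large $n$, $\mathcal M(\xi)\gtrsim n^{-1/2}$ for all three functionals. If also $r\ge\ell_n$, then*
$$\mathcal M(G_{11}),\ \mathcal M(G_{12})\gtrsim\frac1{\sqrt n}+\min\Big\{1,\frac kn\log\Big(1+\frac{\sqrt p}k\Big)\Big\}.$$

Above the threshold, $\epsilon_n$ is thus the minimax rate for the variance and covariance when $k\ge\sqrt p$, and also when $k\le p^\nu$ for a fixed $\nu<1/2$. The condition $k\ge n/r$ lets variants of frequency $r/n$ produce a genetic variance of order one.

**Theorem 3 (Lower Bounds with Few Carriers).** *There are absolute constants $c_0,C>0$ with the following property. Suppose $1\le r\le e^B\log n$ and $n/r\le k\le p$. For large $n$ and all three functionals:*

1. *$\mathcal M(\xi)\ge\exp\big\{-C\sqrt{e^{-B}\max(r,\log n)\log n}\big\}$;*
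2. *if $r\le c_0e^B\log n$, then $\mathcal M(\xi)\ge n^{-2/5}$.*

When $p\le n$ we have $\epsilon_n\le2n^{-1/2}$ and $\ell_n\le2\log n$. The three theorems then answer our two questions.

**Corollary 1 (The Threshold).** *Let $1\le r\le\sqrt n$, $n/r\le k\le p\le n$ and $\xi\in\{G_{11},G_{12},R\}$. For large $n$,*
$$\mathcal M(\xi)\asymp n^{-1/2}\ \text{ if }r\ge2C_0e^B\log n,\qquad \mathcal M(\xi)\ge n^{-2/5}\ \text{ if }r\le c_0e^B\log n.$$
*Moreover, whenever $r\ge2C_0\log n$,*
$$c\le\frac{\log\{1/\mathcal M(\xi)\}}{\min\{\log n,\sqrt{e^{-B}r\log n}\}}\le C.$$

The threshold is caused by the log-odds scale. The additive covariance on the 0–1 scale is $m_1^\top m_2$, where $m_1=E\{y\Sigma^{-1/2}(X-f)\}$ and $m_2=E\{w\Sigma^{-1/2}(X-f)\}$. When $f$ is known, the two sample means are independent and have covariance matrices at most $I_p/n$. Their inner product is unbiased, with variance at most $1/n+p/n^2$ for every $r>0$.

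### 3.2 Consequences for Confidence Intervals and Tests

**Corollary 2 (Inference).** *Fix $a\in(0,1/2)$ in the setting of Corollary 1.*

1. *If $r\ge2C_0e^B\log n$, there are intervals for $\xi$ with uniform coverage $1-a$ and length $O(n^{-1/2})$.*
2. *If $r\le c_0e^B\log n$, every interval with uniform coverage $1-a$ has, at some parameter, length at least $n^{-2/5}$ with probability at least $1-2a-o(1)$. Every level-$a$ test of $R\le0$ has power at most $a+o(1)$ at some parameter with $R\ge n^{-2/5}$.*

## 4 Discussion

Large effects make a rare variant easier to detect, but they make its contribution to the log-odds covariance harder to measure. In our lower bounds, a variant with odds ratio $e^B$ has about $re^{-B}$ unaffected carriers. Root-$n$ estimation requires this count to be of order $\log n$.

We have not found the sharp constant in the threshold, and we give no upper bound for $r=o(\log n)$. The upper bound excludes linkage disequilibrium and common variants of large effect. The lower bounds extend to any larger model. The intervals in Corollary 2 come from a risk bound with conservative constants, and we have not studied the estimator numerically.

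## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

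Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Ma, R., Guo, Z., Cai, T. T. and Li, H. (2022). Statistical inference for genetic relatedness based on high-dimensional logistic regression. arXiv:2202.10007.

Mukherjee, R., Pillai, N. S. and Lin, X. (2015). Hypothesis testing for high-dimensional sparse binary regression. *Ann. Statist.* 43, 352–381.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Weiner, D. J. et al. (2023). Polygenic architecture of rare coding variation across 394,783 exomes. *Nature* 614, 492–499.

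Weissbrod, O., Flint, J. and Rosset, S. (2018). Estimating SNP-based heritability and genetic correlation in case-control studies directly and with summary statistics. *Am. J. Hum. Genet.* 103, 89–99.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.

# Supplement

For an interval rescaled to $[-1,1]$, let $\mathcal E_u$ be the filled ellipse with boundary $\{\cos(\theta+iu):\theta\in\mathbb R\}$. On it, $|T_s|\le e^{us}$. We use Bernstein's approximation theorem (Trefethen, 2013, Theorems 8.1 and 8.2). It states that a function holomorphic and bounded by $m$ on $\mathcal E_u$ has Chebyshev coefficients at most $2me^{-us}$, and is within $2me^{-uM}/(e^u-1)$ of a polynomial of degree $M$ on the interval.

## S1 Proofs of Upper Bound Results

### S1.1 Proof of Theorem 1

We begin with three lemmas, proved in Section S3.

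**Lemma 1.** *Let $Ee^{|\eta|}\le L$ and $H(b)=Eh(\eta+b)$. Then*
$$e^{-|b|}/(4L)\le H'(b)\le V(H(b))\le Le^{-|b|}.$$
*The inverse $g=H^{-1}$ extends holomorphically to the union of the discs $|z-x|<cV(x)$, $0<x<1$. On each such disc, $|g(z)-g(x)|\le1$.*

**Lemma 2.** *Consider the ellipses of $I=[\kappa,1-\kappa]$.*

*(a) For $u\le1$, each $z\in\mathcal E_u$ is within $u^2+2u\sqrt{V(x)}$ of some $x\in I$.*

*(b) If $x\in[2\kappa,1-2\kappa]$ and $|z-x|\le\tau\sqrt{V(x)}+\tau^2$, then $z\in\mathcal E_{4\tau}$.*

**Lemma 3.** *Suppose a random binary matrix has independent rows, each with a correlation matrix of operator norm at most $\Gamma$. If $U_j$ is a function of column $j$, then $\operatorname{Var}(\sum_jU_j)\le\Gamma\sum_j\operatorname{Var}(U_j)$.*

Write $Y_j=(Y_{1j},Y_{2j})=(\beta_j,\gamma_j)(X_j-f_j)$ and $\sigma_j^2=E|Y_j|^2$. Since $x^2\le e^{|x|}$, conditions (A2) and (A3) give
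$$\alpha^2+\zeta^2+\sum_j\sigma_j^2\le2L,\qquad \sum_j\sigma_j^4\lesssim n^{-1/2}. \tag{S1.1}$$
Put $H_l(b)=Eh(\eta_l+b)$, $g_l=H_l^{-1}$ and $H_{lj}(b)=Eh(\eta_l-Y_{lj}+b)$. By Jensen's inequality, Lemma 1 also applies to $H_{lj}$.

We have $K_l=H_l(0)$, and the penetrance given $X_j$ is $H_{lj}(Y_{lj})$. Hence $V(K_l)\ge1/(4L)$, all penetrances lie in $[4\kappa,1-4\kappa]$, and each coordinate $\mu_{ji}$ is at most $4Lf_j$. The non-carrier penetrances are within $f_j\max(|\beta_j|,|\gamma_j|)=o(1)$ of $K_l$.

Lemma 1 gives $4\le g_l'\le A$ on $I$. By Lemma 2(a), if $c_1$ is small then $g_l$ is holomorphic on $\mathcal E_{\tau_0}$, with $|g_l|\lesssim1$ and $|\operatorname{Im}g_l|\le1$ there.

From (2.1),
$$\pi_l^1-K_l=\frac{V(K_l)(z_l^+-z_l^-)}{F_l},\qquad \pi_l^0-K_l=-\frac{V(K_l)(z_l^+-z_l^-)}{1-F_l}. \tag{S1.2}$$
Bessel's inequality gives $\int(x_l-K_l)^2d\lambda\le1/4$. Consequently
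$$\sum_jD(\mu_j)^2/f_j\le C. \tag{S1.3}$$

Let $e_n=|\hat K-K|$. By Hoeffding's and Bernstein's inequalities, with probability $1-O(1/n)$,
$$e_n\le n^{-1/3},\qquad |\tilde\mu_{ji}-\mu_{ji}|\le C\big(\sqrt{\mu_{ji}\ell_n/n}+\ell_n/n\big)\quad\text{for all }j,i. \tag{S1.4}$$
Since $|\hat G_{ll'}|\le A^2$ always, the complementary event is negligible. We condition on the outcomes and the first halves, and assume (S1.4). Then $N_i\ge cn$.

By (2.1) and (S1.2), replacing $K$ with $\hat K$ multiplies each of
$$F_l,\quad1-F_l,\quad\pi_l^x,\quad1-\pi_l^x,\quad\pi_l^x-K_l, \tag{S1.5}$$
evaluated at $\mu_j$, by $1+O(e_n)$. Thus $\bar\lambda$ is supported on $[2\kappa,1-2\kappa]^2$ and is feasible in Step 2.

**Part I. Estimation of the moments.** In this part, (2.1) is evaluated with $\hat K$. For $0<\tau\le c$, consider the complex polydisc
$$|z_i-\mu_{ji}|\le\omega_{ji}:=\tau\sqrt{\mu_{ji}f_j}+\tau^2f_j,\qquad i=1,\dots,4.$$
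On it, $f_j/2\le|F_l|\le2f_j$ and $|1-F_l|\ge1/4$. Moreover,
$$|\pi_l^1(z)-\pi_l^1(\mu_j)|=\frac{V(\hat K_l)\,|z_l^+\mu_{lj}^--z_l^-\mu_{lj}^+|}{|F_l(z)|F_l(\mu_j)}\le C\Big\{\tau\sqrt{V(\pi_l^1(\mu_j))}+\tau^2\Big\},$$
because $V(\pi_l^1(\mu_j))=V(\hat K_l)\mu_{lj}^+\mu_{lj}^-/F_l(\mu_j)^2$. The same bound holds for $\pi_l^0$, which moves by at most $C\tau$ and has $V(\pi_l^0(\mu_j))\ge c$.

By Lemma 2(b) and (S1.2), there is a constant $C_1\ge1$ such that, on the polydisc,
$$\Phi(z)=q(z_1^+-z_1^-,z_2^+-z_2^-)\,\tilde\Phi(z),\qquad |\tilde\Phi|\le C\Lambda/f_j,\qquad \Lambda=e^{C_1\tau|\phi|}, \tag{S1.6}$$
with $\tilde\Phi$ holomorphic. In particular, $|\Phi|\le C\Lambda f_j$.

Now take $\tau=\tau_0/(2C_1\vartheta)$. As $e^{-B/2}\le\vartheta\le1$, we have $1\lesssim\tau\le c_1$. Also
$$\tau^2nf_j\ge\frac{c_1^2C_0}{4C_1^2}\,\ell_n. \tag{S1.7}$$
For large $C_0$, (S1.4) and (S1.7) imply $|\tilde\mu_{ji}-\mu_{ji}|\le\omega_{ji}/16$. Cauchy's estimate along complex lines through $\tilde\mu_j$ then gives
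$$|P_j-\Phi|\le C\Lambda f_j3^{-2\ell_n}\le C\Lambda f_j(np)^{-2} \tag{S1.8}$$
on the polydisc centered at $\mu_j$ with radii $\omega_{ji}/4$.

The substitution in Step 1 turns $(z_i-\mu_{ji})^m$ into the average of all products of $m$ distinct centered carrier indicators from group $i$. These averages are orthogonal for different $m$, and the groups are independent. Therefore $EU_j=P_j(\mu_j)$ and
$$\operatorname{Var}(U_j)=\sum_{1\le|m|\le\lceil2\ell_n\rceil}\Big\{\frac{\partial^mP_j(\mu_j)}{m!}\Big\}^2\prod_{i=1}^4\frac{V(\mu_{ji})^{m_i}}{\binom{N_i}{m_i}}.$$
By Cauchy's estimate and $\binom Nm\ge(N/m)^m$, the term with multi-index $m$ is at most
$$C\Lambda^2f_j^2\Big(\frac{C|m|}{\tau^2nf_j}\Big)^{|m|}.$$
By (S1.7), the ratio in parentheses is at most $1/2$ when $C_0$ is large. Each term with $|m|\ge2$ is thus $O(\Lambda^2n^{-2}|m|^22^{-|m|})$, and these terms sum to $O(\Lambda^2/n^2)$.

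For $|m|=1$, (S1.6), (S1.8) and $\omega_{ji}\gtrsim f_j$ give $|\nabla P_j(\mu_j)|\lesssim\Lambda\{D(\mu_j)/f_j+(np)^{-2}\}$. Hence
$$\operatorname{Var}(U_j)\lesssim\Lambda^2\Big\{\frac{D(\mu_j)^2}{nf_j}+\frac1{n^2}\Big\}. \tag{S1.9}$$

Given the outcomes, the columns are dependent. For a case of trait 1, however,
$$\operatorname{Var}\Big(\sum_jt_jX_j\,\Big|\,y=1\Big)\le K_1^{-1}\sum_jt_j^2V(f_j),\qquad \operatorname{Var}(X_j\mid y=1)\ge\kappa^2V(f_j).$$
The other three groups satisfy analogous bounds. Lemma 3 therefore applies with $\Gamma\lesssim1$. Without screening, (S1.3), (S1.8) and (S1.9) yield
$$E\Big|\hat m(\phi)-\int\phi\,d\bar\lambda\Big|\lesssim e^{C_1\tau|\phi|}\epsilon_n. \tag{S1.10}$$

With screening, (S1.4) gives $|D(\tilde\mu_j)-D(\mu_j)|\le C\sqrt{f_j\ell_n/n}$ and $f_j\le\|\tilde\mu_j\|_1\le Cf_j$. A variant with $\beta_j=\gamma_j=0$ has $D(\mu_j)=\Phi(\mu_j)=0$, and is discarded if $C_2$ is large. At most $2k$ variants remain. Each discarded causal variant contributes $O(\Lambda\ell_n/n)$, by (S1.6). So (S1.10) holds in this case too.

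Put $\delta=\Delta(\bar\lambda)+e^{-\tau_0d/2}+e_n+n^{-1/2}$. We have $C_1\tau\ge\tau_0/2$ and $e^{C_1\tau d}\lesssim1/\epsilon_n$. Therefore
$$E\Delta(\bar\lambda)\lesssim\epsilon_ne^{(C_1\tau-\tau_0/2)d}\sum_\phi e^{-\tau_0|\phi|/2}\lesssim e^{-\tau_0d/2}\le\epsilon_n^\vartheta.$$
Since $Ee_n\le n^{-1/2}$, it remains to prove the deterministic bound $\|\hat G-G\|\lesssim\delta$.

**Part II. From tables to effects.** Define $\bar g_l(x)=g_l(x_l)-g_l(\hat K_l)$. Let $\Psi=q\Psi_0$, where $q$ is a quadratic monomial in two variables and $\Psi_0$ is holomorphic and bounded by a constant on $\{|\operatorname{Im}b_1|,|\operatorname{Im}b_2|<2\}$. We claim that
$$\Big|\int\Psi(\bar g_1,\bar g_2)\,d\hat\lambda-\sum_jE\Psi(Y_j)\Big|\lesssim\delta. \tag{S1.11}$$

First, $\Psi(\bar g_1,\bar g_2)=q(x-\hat K)\chi(x)$ with $\chi$ holomorphic and $O(1)$ on $\mathcal E_{\tau_0}^2$. The double Chebyshev coefficients of $\chi$ are $O(e^{-\tau_0(s+t)})$. When we replace $\hat\lambda$ by $\bar\lambda$, the terms with $s+t\le d$ cost $O(\Delta(\hat\lambda)+\Delta(\bar\lambda))$. The other terms cost $O(e^{-\tau_0d/2})$, by the second-moment constraint in Step 2. As $\Delta(\hat\lambda)\le\Delta(\bar\lambda)$, the total is $O(\delta)$.

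Second, replace $\hat K$ by $K$. By (S1.5) and the smoothness of $g_l$, each weight and each value of $\bar g_l$ changes by a factor $1+O(e_n)$. On bounded real sets, $|\Psi(b)|\lesssim|b|^2$ and $|\nabla\Psi(b)|\lesssim|b|$, so the cost is $O(e_n)$. Since $g_l(K_l)=0$, the integral has now become $\sum_jE\Psi(Y_j+\varepsilon_j(Y_j))$, where
$$\varepsilon_j(b)=\big(g_l(H_{lj}(b_l))-b_l\big)_{l=1,2}.$$

Third, $H_l(b)=EH_{lj}(b+Y_{lj})$ and $EY_{lj}=0$. So $H_l-H_{lj}$ and its derivative are uniformly $O(\sigma_j^2)$. The same then holds for $\varepsilon_j$ and its derivative on $[-B,B]^2$. Taylor expansion gives
$$E\Psi(Y_j+\varepsilon_j(Y_j))-E\Psi(Y_j)=\varepsilon_j(0)^\top E\nabla\Psi(Y_j)+O(\sigma_j^4)=O(\sigma_j^4),$$
where the last step uses $\nabla\Psi(0)=0$ and $EY_j=0$. Summing over $j$ and using (S1.1) proves (S1.11).

**Part III. The Poisson approximation.** We treat trait 1; trait 2 is identical. Let $\hat H(b)=E_Nh(\alpha+N(\bar g_1)+b)$. We claim that
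$$\|\hat H-H_1\|_\infty+\|\hat H'-H_1'\|_\infty\lesssim\delta. \tag{S1.12}$$

For a finitely supported measure $\nu$ on $\mathbb R$, let $W_\nu$ be the centered compound Poisson variable with jump measure $\nu$. Put
$$\mathcal A_\nu\varphi(u)=\int\{\varphi(u+b)-\varphi(u)-b\varphi'(u)\}\,d\nu(b).$$
Differentiating the Poisson probabilities shows that the derivative of $E\varphi(W_\nu)$ in the direction $\nu'$ is $E\mathcal A_{\nu'}\varphi(W_\nu)$.

Let $\varphi$ be a real translate of $h$ or $h'$, and let $\nu_j$ be the law of $Y_{1j}$. Then $E\varphi(u+Y_{1j})=\varphi(u)+\mathcal A_{\nu_j}\varphi(u)$. Expanding $E\varphi(u+W_{t\nu_j})$ in $t$ gives
$$|E\varphi(u+W_{\nu_j})-E\varphi(u+Y_{1j})|\le\tfrac12\|\mathcal A_{\nu_j}^2\varphi\|_\infty\le\tfrac18\sigma_j^4\|\varphi^{(4)}\|_\infty.$$
Replace the summands of $\eta_1-\alpha$ one at a time, as in the classical method of accompanying laws. With $\nu=\sum_j\nu_j$, this gives $|E\varphi(\eta_1-\alpha)-E\varphi(W_\nu)|\lesssim n^{-1/2}$.

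Let $\hat\nu$ be the image of $\hat\lambda$ under $\bar g_1$, so that $N(\bar g_1)$ has the law of $W_{\hat\nu}$. Interpolating linearly from $\nu$ to $\hat\nu$ gives
$$|E\varphi(W_{\hat\nu})-E\varphi(W_\nu)|\le\|\mathcal A_{\hat\nu}\varphi-\mathcal A_\nu\varphi\|_\infty.$$
The integrand defining $\mathcal A_\nu\varphi(u)$ equals $b^2\int_0^1(1-t)\varphi''(u+tb)\,dt$. The last integral is holomorphic and bounded on $|\operatorname{Im}b|<2$, uniformly in $u$. So (S1.11) applies, and (S1.12) follows.

**Part IV. Stability of the convex program.** The point $(\alpha,\bar g_1)$ is feasible in Step 3. A Poisson variable $Q$ with mean $\theta$ satisfies $E\{(Q-\theta)F(Q)\}=\theta E\{F(Q+1)-F(Q)\}$. Hence the derivative of $\mathcal L_1$ at this point in the direction $(a',\psi)$ is
$$a'\{\hat H(0)-\hat K_1\}+\int\psi\,\big\{\hat H(\bar g_1)-\hat H(0)-(x_1-\hat K_1)\big\}\,d\hat\lambda.$$
With $b_0=g_1(\hat K_1)=O(e_n)$, we have $x_1-\hat K_1=H_1(\bar g_1+b_0)-H_1(b_0)$. By (S1.12), the first expression in braces is $O(\delta)$ and the second is $O(\delta|\bar g_1|)$. The derivative is therefore $O(\delta\|(a',\psi)\|)$, where $\|(a',\psi)\|^2=a'^2+\int\psi^2d\hat\lambda$.

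At any feasible $(a,g)$, the second derivative is $E\{h'(\eta)Z^2\}$, with $\eta=a+N(g)$ and $Z=a'+N(\psi)$. Here $EZ^2=\|(a',\psi)\|^2$. The Poisson cumulant formula, with all integrals against $\hat\lambda$, gives
$$E\{N(g)^2N(\psi)^2\}=\int g^2\int\psi^2+2\Big(\int g\psi\Big)^2+\int g^2\psi^2\le4A^2\int\psi^2.$$
It follows that $E(\eta^2Z^2)\lesssim EZ^2$. Use $h'(u)\ge e^{-|u|}/4$ and Jensen's inequality under the weight $Z^2/EZ^2$ to obtain
$$E\{h'(\eta)Z^2\}\ge\tfrac14EZ^2\,\exp\{-E(|\eta|Z^2)/EZ^2\}\gtrsim EZ^2.$$

Thus $\mathcal L_1$ is strongly convex on the feasible set and has gradient $O(\delta)$ at $(\alpha,\bar g_1)$. Consequently $\|\hat g_1-\bar g_1\|_{L^2(\hat\lambda)}\lesssim\delta$, and likewise for trait 2. Taking $\Psi(b)=b_lb_{l'}$ in (S1.11) gives
$$\hat G_{ll'}=\int\bar g_l\bar g_{l'}\,d\hat\lambda+O(\delta)=G_{ll'}+O(\delta).$$
Finally, $|\hat R-R|\lesssim\|\hat G-G\|$ when $G_{11},G_{22}\ge1/4$, since $|\hat R|\le1$. ∎

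## S2 Proofs of Lower Bound Results

Throughout this section, $f_j=f=r/n\le n^{-1/2}$ and $v=V(f)$. We use the method of two fuzzy hypotheses (Tsybakov, 2009, Theorem 2.15). Suppose that, with probability tending to one, two priors place $\xi$ in two half-lines at distance $s$. If the total variation distance between the data distributions is bounded away from one, then $\mathcal M(\xi)\gtrsim s$. A bounded Kullback–Leibler or $\chi^2$ divergence suffices.

### S2.1 Proof of Theorem 2

**The parametric term.** Take disjoint sets $S_1,S_2$ of $\lfloor1/(3f)\rfloor$ variants each. Let $\gamma=1_{S_2}$ and $\beta=1_{S_1}+t1_{S_2}$, with intercepts chosen so that $\eta_1=X^\top\beta$ and $\eta_2=X^\top\gamma$. Compare $t=1/2$ with $t=1/2+n^{-1/2}$.

Both parameters satisfy $Ee^{|\eta_l|}\le e^{2(e-1)/3}<4$ and $G_{ll}\ge1/4$. Since $h'\le1/4$, their Kullback–Leibler divergence is at most $\frac18E(\sum_{j\in S_2}X_j)^2\le1$. We have
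$$G_{11}=|S_1|v(1+t^2),\qquad G_{12}=|S_1|vt,\qquad R=t/\sqrt{1+t^2}.$$
Each functional changes by order $n^{-1/2}$.

**The high-dimensional term.** Let $k'=\lfloor\min(k,\sqrt p)/2\rfloor$. Form $k'$ groups, each consisting of $m=\lfloor p/(2k')\rfloor$ pairs of variants. Put
$$a=\min\{\log(1+m/k'),\,n/(4k')\},\qquad b=\sqrt{a/r}\le1.$$
In each group choose one pair uniformly, and give it the effects $(b,-b)$ or $(-b,b)$ with equal probability. Set $\gamma=\beta$ and $\alpha=\zeta=0$. Then $Ee^{|\eta_l|}\le2\exp(2k'fb^2)<4$ and $G_{11}=G_{12}=2k'vb^2\ge k'a/n$.

Compare this prior with $\beta=\gamma=0$. For independent draws $\beta,\beta'$ with log-odds $\eta,\eta'$,
$$1+\chi^2=E(1+\rho)^{2n},\qquad \rho=E_X\{\tanh(\eta/2)\tanh(\eta'/2)\}.$$
The differences of carrier indicators within pairs are independent and symmetric. So $\rho$ depends only on the numbers $J_+$ and $J_-$ of shared pairs with equal and opposite signs. It changes sign when these numbers are exchanged.

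Flipping the sign of one shared pair changes $\rho$ by at most $vb^2$. Indeed, given the other pairs, the change is $v$ times a product of two increments of $\tanh(\cdot/2)$ over intervals of length $2b$. Hence $2|\rho|\le vb^2|J_+-J_-|$, and
$$1+\chi^2\le Ee^{a|J_+-J_-|}\le2\Big(1+\frac{\cosh a-1}m\Big)^{k'}\le2e.$$
Since $k'a/n\asymp\min\{1,(k/n)\log(1+\sqrt p/k)\}$, the proof is complete. ∎

### S2.2 Proof of Theorem 3

Let $B'=\max\{0,\log(r/\log n)-1\}$. Then
$$0\le B'\le B-1,\qquad re^{-B'}\le e\log n,\qquad e^{B'}\le\max(1,r/\log n).$$
In this subsection, ellipses refer to the interval $J=[h(B'),h(B)]$. The point 1 lies on the boundary of $\mathcal E_{\log\varrho}$, where
$$\varrho=\frac{1+\sqrt\theta}{1-\sqrt\theta},\qquad \theta=\frac{1+e^{B'}}{1+e^B}\le\min\Big\{\frac2{1+e},\,2e^{B'-B}\Big\}.$$
Writing $\varepsilon=e^{(B'-B)/2}$, we obtain $\varrho<6.51$ and $\log\varrho\le4\varepsilon$.

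**Lemma 4.** *Let $\psi=\operatorname{logit}$ or $\psi=\operatorname{logit}^2$, and let $M\ge1$ be an integer. There are probability measures $\Pi_0,\Pi_1$ on $J$ with the same moments up to order $M$ and*
$$\int\psi\,d(\Pi_1-\Pi_0)\ge\frac{1-h(B)}{(M+2)\varrho^{M+3}}.$$

By Bernstein's theorem, any $F$ holomorphic on $\mathcal E_u$, with $e^u\ge3$, then satisfies
$$\Big|\int F\,d(\Pi_1-\Pi_0)\Big|\le2e^{-uM}\sup_{\mathcal E_u}|F|. \tag{S2.1}$$

**Step 1: construction of the priors.** Take $S_1,S_2$ as in Section S2.1. For a fixed $\nu\in(0,1)$, take two further disjoint sets $S_+,S_-$, each with $k_0=\lfloor n^{-\nu}/f\rfloor$ variants. Call the variants in $S_+\cup S_-$ *hidden*.

Let $\gamma=1_{S_2}+1_{S_+}-1_{S_-}$. Let $\beta_j=1$ on $S_1$, $\beta_j=\operatorname{logit}(x_j)$ for hidden $j$, and $\beta_j=0$ elsewhere. Choose the intercepts so that $\eta_1=X^\top\beta$ and $\eta_2=X^\top\gamma$. For large $n$ and all $x_j\in J$, conditions (A1)–(A3) hold and $1/4\le G_{ll}\le1$.

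The $x_j$ are drawn independently, as follows.

- For $G_{11}$, take $\psi=\operatorname{logit}^2$. One prior draws every $x_j$ from $\Pi_1$, and the other draws every $x_j$ from $\Pi_0$.
- For $G_{12}$ and $R$, take $\psi=\operatorname{logit}$. One prior uses $\Pi_1$ on $S_+$ and $\Pi_0$ on $S_-$. The other exchanges them.

Put
$$s=k_0v\int\psi\,d(\Pi_1-\Pi_0)\gtrsim n^{-\nu}\varrho^{-M}/M. \tag{S2.2}$$
The two prior means of $G_{11}$ differ by $2s$, and those of $G_{12}$ are $\pm s$. The prior standard deviations are $O(f\sqrt{k_0})=O(\sqrt{\log n/n})$. Also, $R$ has the sign of $G_{12}$ and $|R|\ge|G_{12}|$. So if $s\ge n^{-2/5}$, the priors separate each functional by $s$ with probability tending to one.

The second sample has the same law under both priors. In the first sample, a carrier of hidden variant $j$ has, at $x_j=z$,
$$P(y=0\mid z)=\frac{1-z}{1+z(e^u-1)},\qquad P(y=1\mid z)=\frac{ze^u}{1+z(e^u-1)}, \tag{S2.3}$$
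where $u$ is the sum of that person's other effects. All these effects are nonnegative. Hence (S2.3) has no pole in $\operatorname{Re}z>0$, however many variants the person carries.

**Step 2: proof of statement 1.** Take $\nu=e^{-B/2}\le\varepsilon$ and $M=\lceil12\log n\rceil$. On $\mathcal E_{\log3}$ we have $\operatorname{Re}z>0$ and $|1-z|\le2e^{-B'}$. By (S2.3),
$$\sum_y|P(y\mid z)|\le1+4e^{-B'}.$$

Change the prior of one hidden variant at a time, conditioning on the design and on the other effects. If the variant has $t$ carriers, the probability of any event is holomorphic in $z$ and bounded by $(1+4e^{-B'})^t$ on this ellipse. Since $t$ is binomial with mean $r$,
$$E(1+4e^{-B'})^t\le\exp(4re^{-B'})\le n^{11}.$$
By (S2.1), the total variation distance between the two data distributions is at most $4k_0n^{11}3^{-M}=o(1)$.

By (S2.2), $s\ge n^{-50\varepsilon}$ for large $n$. If $50\varepsilon\le0.39$, this yields $\mathcal M(\xi)\gtrsim n^{-50\varepsilon}$. Otherwise, the parametric bound in Theorem 2 exceeds $n^{-150\varepsilon}$. In both cases $\mathcal M(\xi)\ge n^{-150\varepsilon}$ for large $n$, which proves statement 1.

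This also proves statement 2 when $B\ge B_0$, provided the absolute constants $B_0$ and $1/c_0$ are large. Indeed, in that case $\varepsilon^2\le\max(e^{-B_0},c_0)$.

**Step 3: proof of statement 2 for $B\le B_0$.** The parameter space increases with $B$. It therefore suffices to treat $B=1$ and $r\le c\log n$, for a small absolute constant $c$. Now $J=[1/2,h(1)]$.

The point 0 lies on the boundary of $\mathcal E_u$ with $\cosh u=(3e+1)/(e-1)$, so $e^u>10.56$. Hence $\operatorname{Re}z$ is bounded away from zero on $\mathcal E_{\log10.5}$. By (S2.3), there is an absolute constant $C_3>1$ such that
$$|P(y\mid z)|\le C_3\min_{x\in J}P(y\mid x),\qquad z\in\mathcal E_{\log10.5}, \tag{S2.4}$$
whatever the person's other effects are. Set
$$\nu=5\cdot10^{-4},\qquad m=2/\nu,\qquad t_0=\Big\lceil\frac{\nu\log n}{\log C_3}\Big\rceil,\qquad M=\Big\lceil\frac{(1/2+\nu)\log n}{\log10.5}\Big\rceil.$$

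The probability that some hidden variant has more than $t_0$ carriers is at most $2k_0(er/t_0)^{t_0}$. This is $o(1)$ if $c$ is small.

Join two hidden variants when they share a carrier. A component with more than $m$ variants contains a sequence of $m+1$ distinct variants in which each one after the first shares a carrier with an earlier one. The expected number of such sequences with all carrier counts at most $t_0$ is at most
$$(2k_0)^{m+1}(mt_0f)^m\le2n(2mt_0n^{-\nu})^m=o(1).$$
We may thus condition on a design in which every component has at most $m$ variants, each with at most $t_0$ carriers.

Under either prior, the outcomes attached to different components are independent. Outcomes attached to no component have the same law under both priors. By (S2.1) and (S2.4), changing the prior of one variant multiplies each outcome probability of its component by a factor within $1\pm2C_3^{t_0}10.5^{-M}$. This factor is $1+O(n^{-1/2})$.

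Each component therefore has likelihood ratio $1+O(n^{-1/2})$ and $\chi^2$ divergence $O(1/n)$. There are at most $2k_0\le2n^{1-\nu}$ components, so the total $\chi^2$ divergence is $o(1)$.

Finally,
$$\nu+\Big(\frac12+\nu\Big)\frac{\log6.51}{\log10.5}<0.3993.$$
By (S2.2), $n^{2/5}s\to\infty$, and statement 2 follows. ∎

### S2.3 Proof of Corollary 2

Statement 1 follows from Theorem 1 and Markov's inequality.

For statement 2, Section S2.2 gives two priors whose data distributions are at total variation distance $o(1)$. With probability tending to one, they place $\xi$ in two half-lines at distance $s$, where $n^{2/5}s\to\infty$. Under either data distribution, a valid interval meets each half-line with probability at least $1-a-o(1)$. It thus meets both with probability at least $1-2a-o(1)$.

For $R$, the half-lines are $(-\infty,-s/2]$ and $[s/2,\infty)$. This gives the claim about tests. ∎

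## S3 Proofs of Auxiliary Lemmas

### S3.1 Proof of Lemma 1

The lower bound follows from $h'(u)\ge e^{-|u|}/4$ and $Ee^{-|\eta|}\ge1/L$. The middle inequality follows from $h'=V(h)$ and the concavity of $V$. For the upper bound, use $H(b)\le Le^b$ and $1-H(b)\le Le^{-b}$. In particular, $H'\ge V(H)/(4L^2)$.

Since $h'(z)=1/\{4\cosh^2(z/2)\}$, we have $|h''(u+z)|\le Ch'(u)$ for real $u$ and $|z|\le1$. Hence $|H'(b+z)-H'(b)|\le H'(b)/2$ on a disc $|z|\le c'\le1$. So $H$ is injective on that disc. By Rouché's theorem, its image contains the open disc of radius $c'H'(b)/2$ about $H(b)$.

The resulting local inverses agree with $g$ on the real line. Two intersecting discs with real centers have a connected intersection that contains a real interval. The local inverses therefore define a single holomorphic function. ∎

### S3.2 Proof of Lemma 2

Let $\tilde z=\cos(\theta+iu)$ and $\tilde x\in[-1,1]$ be the rescaled points. The half-length of $I$ lies in $[3/8,1/2]$.

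For (a), take $\tilde x=\cos\theta$ and use $|\tilde z-\tilde x|\le\cosh u-1+\sinh u\,|\sin\theta|$.

For (b), note that
$$|\tilde z-\tilde x|^2=(\cos\theta-\tilde x\cosh u)^2+(1-\tilde x^2)\sinh^2u.$$
The distances from $\tilde z$ to $\pm1$ sum to $2\cosh u$, so also $|\tilde z-\tilde x|\ge\cosh u-1$. Since $(x-\kappa)(1-\kappa-x)\ge V(x)/4$,
$$|z-x|\ge\max\big\{u\sqrt{V(x)}/2,\ 3u^2/16\big\}\ge u\sqrt{V(x)}/4+u^2/16.$$
This forces $u\le4\tau$. ∎

### S3.3 Proof of Lemma 3

Let $\tilde X_{ij}$ be the standardized entries, and expand $U_j=\sum_Su_{S,j}\prod_{i\in S}\tilde X_{ij}$ over sets $S$ of rows. By independence of the rows,
$$\operatorname{Var}\Big(\sum_jU_j\Big)=\sum_{S\ne\emptyset}u_S^\top\Omega_Su_S,$$
where $\Omega_S$ is the entrywise product of the correlation matrices of the rows in $S$.

If $\Omega\preceq\Gamma I_p$ and $\Omega'$ is a correlation matrix, Schur's product theorem gives $\Omega\circ\Omega'\preceq\Gamma I_p\circ\Omega'=\Gamma I_p$. Hence $\Omega_S\preceq\Gamma I_p$. The result follows because $\sum_{S\ne\emptyset}|u_S|^2=\sum_j\operatorname{Var}(U_j)$. ∎

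### S3.4 Proof of Lemma 4

With $t=2x-1\in[0,1)$, we have $\operatorname{logit}(x)=2\sum_{m\text{ odd}}t^m/m$. Both choices of $\psi$ are thus power series in $t$ with nonnegative coefficients. The coefficient of $t^m$ is at least $1/m$ for all $m\ge1$ of one parity. Choose $N\in\{M+1,M+2\}$ of that parity.

The $N$th derivative of $\psi$ in $t$ is then at least the even part of $(N-1)!(1-t)^{-N}$. In terms of $x\in J$,
$$\psi^{(N)}(x)\ge\frac{(N-1)!}{2(1-x)^N}\ge\frac{1-h(B)}{2N}\,\frac{d^N}{dx^N}\frac1{1-x}. \tag{S3.1}$$

Let $a\le1/4$ be the half-length of $J$, and let $x_0,\dots,x_N$ be the extreme points of the Chebyshev polynomial $T_N$ of $J$. Put
$$\omega(x)=\prod_i(x-x_i)=a^{N+1}2^{-N}\{T_{N+1}(x)-T_{N-1}(x)\}.$$
The divided difference $\mathcal D F=\sum_iF(x_i)/\omega'(x_i)$ annihilates polynomials of degree less than $N$. As a signed measure, it has total variation $\mathcal DT_N=2^{N-1}a^{-N}$, split equally between its positive and negative parts. Let $\Pi_1$ and $\Pi_0$ be these parts, normalized to have mass one.

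The functional $\mathcal D$ is nonnegative on functions with nonnegative $N$th derivative, and $\mathcal D\{1/(1-x)\}=1/\omega(1)$. Also, $\omega(1)\le a^{N+1}2^{-N}\varrho^{N+1}$. By (S3.1),
$$\int\psi\,d(\Pi_1-\Pi_0)=\frac{\mathcal D\psi}{2^{N-2}a^{-N}}\ge\frac{2\{1-h(B)\}}{Na\varrho^{N+1}}\ge\frac{1-h(B)}{(M+2)\varrho^{M+3}}.\qquad∎$$
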